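# Optimal deterministic complexity of cubic regularization with Hessians accurate only along the step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dussault and Orban allow the model Hessian $B$ of their cubic regularization method $\mathrm{ARC}_q$ to be inexact, provided its error along the step $d$ is $O(\|d\|^{1+\zeta})$ for some $0<\zeta\le1$. They state an $O(\epsilon^{-3/(1+\zeta)})$ bound for reaching an $\epsilon$-stationary point of a function with Lipschitz Hessian. We show that this exponent cannot be lowered for their method, even in two variables. We then consider all deterministic methods that may request a step of the same quality at any point and with any regularization parameter. Their optimal dimension-free complexity is

$$\Theta\big(\epsilon^{-(7+5\zeta)/(4+4\zeta)}\big).$$

At $\zeta=1/2$, the exponent drops from $2$ to $19/12$. The upper bound is attained by a new accelerated method, which needs the problem constants but no bound on the true or model Hessians. The lower bound holds even if every cubic model is minimized exactly. The two bounds match without logarithmic factors, including in their dependence on the Lipschitz and accuracy constants.

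## 1. Introduction

Our problem is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),$$

where $f$ is bounded below and has an $L$-Lipschitz Hessian. We seek a point at which $\|\nabla f(x)\|\le\epsilon$.

Adaptive cubic regularization [6] obtains a step $d$ by approximately minimizing

$$q(d)+\tfrac13\alpha^{-1}\|d\|^3,\qquad q(d)=f(x)+\nabla f(x)^Td+\tfrac12d^TBd. \tag{1.1}$$

The symmetric matrix $B$ need not be close to the Hessian in norm. Dussault and Orban [9, §5] ask only that

$$\|(\nabla^2f(x)-B)d\|\le C\|d\|^{1+\zeta},\qquad 0<\zeta\le1, \tag{1.2}$$

and they apply this condition to Gauss–Newton models. For $\zeta=1$ it is the condition under which Cartis, Gould and Toint [6] obtain $O(\epsilon^{-3/2})$ iterations. Other ways to retain that order are studied in [2, 13]. For general $\zeta$, the bound stated in [9] is $O(\epsilon^{-3/(1+\zeta)})$.

We determine how far that bound can be improved. Three exponents of $1/\epsilon$ arise.

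| Use of steps satisfying (1.2) | Exponent | At $\zeta=1/2$ |
|---|---|---|
| $\mathrm{ARC}_q$, with bounded true Hessians (sharp) | $3/(1+\zeta)$ | $2$ |
| Steps with $\alpha$ tuned to $\epsilon$ (upper bound) | $(2+\zeta)/(1+\zeta)$ | $5/3$ |
| Best deterministic method, arbitrary dimension (sharp) | $(7+5\zeta)/(4+4\zeta)$ | $19/12$ |

The second exponent is familiar from functions with Hölder continuous Hessians, where it is optimal for a broad class of methods [7, 8]. Condition (1.2) produces Taylor errors of the same size, so one might expect it to be optimal here too. The third row, our main result, shows that it is not.

More precisely, let $\Delta\ge f(x_0)-\inf f$ and set

$$N_0=\Delta\sqrt L\,\epsilon^{-3/2},\qquad \kappa=\sqrt{\epsilon/L}\;(C/\epsilon)^{1/(1+\zeta)}. \tag{1.3}$$

Suppose (1.2) holds for every step requested. Once $N_0$ exceeds an absolute constant, the optimal number of evaluations and step computations is $\Theta(N_0\sqrt{1+\kappa})$. In the classical case $\zeta=1$, the optimal coefficient of $\Delta\epsilon^{-3/2}$ is therefore $L^{1/4}(L+C)^{1/4}$. Tuning $\alpha$ alone gives $(L+C)^{1/2}$.

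The closest upper bounds that we know of assume more. With a Lipschitz gradient, restarted momentum methods need $O(\epsilon^{-7/4})$ gradients [10, 11]. Adil, Bullins, Sidford and Zhang [1] obtain faster rates, with logarithmic factors, from Hessian approximations that are accurate in operator norm. Neither assumption is available here. Our observation is that a cubic step computed *near a point with small gradient* acts as a preconditioner for a shifted true Hessian. We combine this with momentum and averaging as in [10, 11], inexact proximal steps as in [12], and curvature tests as in [3].

Carmon, Duchi, Hinder and Sidford prove lower bounds of $\Omega(\epsilon^{-3/2})$ with exact derivatives [4] and $\Omega(\epsilon^{-12/7})$ for deterministic first-order methods [5]. Zhou [14] raises the latter to $\Omega(\epsilon^{-7/4})$ with a chain of blocks. Our hard function uses that idea, and we prove all its properties below. The additional ingredient is that, on this function, one Hessian-vector product suffices to satisfy (1.2) for every $\alpha$.

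Section 2 defines the setting and analyzes $\mathrm{ARC}_q$. Section 3 presents the accelerated method, and Section 4 the matching lower bound. Section 5 transfers the slow example for $\mathrm{ARC}_q$ to least squares.

**Notation.** Norms are Euclidean or spectral. We write

$$\omega(t)=Ct^{1+\zeta}+Lt^2$$

and denote the inverse function by $\tau(\cdot)$. For $a\ge1$,

$$a\,\omega(t)\le\omega(at)\le a^2\omega(t). \tag{1.4}$$

## 2. The $\mathrm{ARC}_q$ algorithm with inexact Hessians

### 2.1. Admissible steps

**Assumption 2.1.** The function $f$ is twice continuously differentiable, $\nabla^2f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.

An algorithm accesses $f$ through *calls*. A call at $(x,\alpha)$, with $\alpha>0$, returns $f(x)$, $\nabla f(x)$, a symmetric matrix $B$, a step $d$ and a shift $\lambda$. An evaluation of $f$ or $\nabla f$ alone also counts as a call.

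**Assumption 2.2.** There are $C>0$, $\beta\ge1$ and $\zeta\in(0,1]$ such that every answer satisfies, with $r=\nabla f(x)+(B+\lambda I)d$,

$$r^Td=0,\qquad d^T(B+\lambda I)d\ge0,\qquad \frac{\|d\|}{\beta\alpha}\le\lambda\le\frac{\beta\|d\|}{\alpha}, \tag{2.1}$$

$$\|r\|+\|(\nabla^2f(x)-B)d\|\le C\|d\|^{1+\zeta}. \tag{2.2}$$

Such answers are *admissible*, and are otherwise arbitrary. Assumptions 2.4c, 2.6b and 5.1 of [9], with the condition $r^Td=0$ used there, imply Assumption 2.2.

We use the characterization in [6, Part I, Theorem 3.1]: $d$ globally minimizes (1.1) if and only if $r=0$ and $B+\lambda I\succeq0$ for $\lambda=\|d\|/\alpha$. We call an answer of this kind *exactly solved*. It satisfies (2.1) for every $\beta$, and (2.2) reduces to (1.2). Taking $B=\nabla^2f(x)$ shows that admissible answers always exist.

**Lemma 2.1.** Under Assumptions 2.1 and 2.2, every answer satisfies, with $t=\|d\|$,

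$$\|\nabla f(x)+(\nabla^2f(x)+\lambda I)d\|\le Ct^{1+\zeta}, \tag{2.3}$$

$$q(0)-q(d)\ge\tfrac12\lambda t^2,\qquad |f(x+d)-q(d)|\le\tfrac12t\,\omega(t),\qquad \|\nabla f(x+d)\|\le\lambda t+\omega(t). \tag{2.4}$$

*Proof.* Inequality (2.3) follows from (2.2). By (2.1),

$$q(0)-q(d)=\tfrac12d^T(B+\lambda I)d+\tfrac12\lambda t^2\ge\tfrac12\lambda t^2.$$

The other two bounds follow from (2.2), (2.3) and the Taylor remainder bounds $Lt^3/6$ and $Lt^2/2$. ∎

The next lemma is the usual argument for Hölder Hessians in our setting.

**Lemma 2.2.** Let Assumptions 2.1 and 2.2 hold and let $\theta>0$. Set $\theta'=\theta/(3\beta^2)$ and call at $x$ with $\alpha=\tau(\theta')^2/(2\beta\theta')$.

1. If $\|d\|\ge\tau(\theta')$, then $f(x+d)\le f(x)-\theta\tau(\theta)/(18\beta^4)$.
2. Otherwise, $\|\nabla f(x+d)\|\le\theta$ and $f(x+d)\le f(x)+\theta\tau(\theta)/6$.

*Proof.* Let $t=\|d\|$ and $a=t/\tau(\theta')$. By (2.1) and (2.4),

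$$2\theta'a^2\le\lambda t\le2\beta^2\theta'a^2,\qquad f(x+d)-f(x)\le\tfrac12t\,(\omega(t)-\lambda t).$$

If $a\ge1$, then $\omega(t)\le\theta'a^2$, so $f$ decreases by at least $\theta'\tau(\theta')/2$. By (1.4), $\tau(\theta')\ge\tau(\theta)/(3\beta^2)$, which proves the first claim.

If $a<1$, the new gradient has norm at most $(2\beta^2+1)\theta'\le\theta$. The increase in $f$ is at most $\theta'\tau(\theta')/2\le\theta\tau(\theta)/6$. ∎

Repeating this step with $\theta=\epsilon$ gives the second row of the table.

### 2.2. Worst-case complexity

The method $\mathrm{ARC}_q$ [9, Algorithm 2.1] has parameters $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. It calls at $(x_k,\alpha_k)$ and forms

$$\rho_k=\frac{f(x_k)-f(x_k+d_k)}{q_k(0)-q_k(d_k)}.$$

If $\rho_k<\eta_1$, it rejects the step and multiplies $\alpha_k$ by $\gamma_1$. Otherwise it accepts the step, and it multiplies $\alpha_k$ by $\gamma_2$ if $\rho_k>\eta_2$.

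The argument in [9, §5.1] reuses a lower bound on $\alpha_k$ whose proof needs $f(x+d)-q(d)=O(\|d\|^3)$. Condition (1.2) does not give that estimate when $\zeta<1$. We therefore prove the upper bound, under the extra assumption that the true Hessians are bounded.

**Theorem 2.1.** Let Assumptions 2.1 and 2.2 hold, and suppose $\alpha_k\le\alpha_{\max}$ and $\|\nabla^2f(x_k)\|\le M$ for all $k$. For $\epsilon\le1$, $\mathrm{ARC}_q$ reaches $\|\nabla f(x_k)\|\le\epsilon$ in $O(\epsilon^{-3/(1+\zeta)})$ iterations.

*Proof.* Write $t=\|d_k\|$. At a rejected step, (2.4) gives $\lambda_kt\le\omega(t)/(1-\eta_1)$. Before termination, (2.3) gives $\epsilon<Mt+\lambda_kt+\omega(t)$, and so $t=\Omega(\epsilon)$. Since $t^2/\omega(t)$ is nondecreasing,

$$\alpha_k\ge\frac{t}{\beta\lambda_k}\ge\frac{(1-\eta_1)t^2}{\beta\,\omega(t)}=\Omega(\epsilon^{1-\zeta}).$$

Only rejections reduce $\alpha_k$. Hence $\alpha_k=\Omega(\epsilon^{1-\zeta})$ throughout.

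An accepted step decreases $f$ by at least $\eta_1\lambda_kt^2/2$. If the new gradient norm exceeds $\epsilon$, (2.4) leaves two cases.

- If $\omega(t)\ge\epsilon/2$, the decrease is at least $\eta_1t^3/(2\beta\alpha_{\max})=\Omega(\epsilon^{3/(1+\zeta)})$.
- If $\lambda_kt\ge\epsilon/2$, then $t^2\ge\alpha_k\epsilon/(2\beta)$ and the decrease is $\Omega(\epsilon^{2-\zeta/2})$.

We have $2-\zeta/2\le3/(1+\zeta)$, so the number $S$ of accepted steps is $O(\epsilon^{-3/(1+\zeta)})$. The update rule and the lower bound on $\alpha_k$ limit the number of rejections to $O(1+S+\log(1/\epsilon))$. ∎

In the next example, the first variable moves far enough to satisfy (1.2) while barely decreasing $f$. The second variable keeps the gradient large.

**Theorem 2.2.** Fix $C$, $\zeta$, $\alpha_0$ and the parameters of $\mathrm{ARC}_q$. For every sufficiently small $\epsilon$, there are $f:\mathbb R^2\to\mathbb R$ and a constant matrix $B\succ0$ with the following properties.

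1. The function $f$ and its first three derivatives are bounded independently of $\epsilon$. So is $B$ if $\zeta\ge1/2$.
2. Started at $0$ with exactly solved models, $\mathrm{ARC}_q$ performs $\Omega(\epsilon^{-3/(1+\zeta)})$ iterations at which (1.2) holds, $\alpha_k=\alpha_0$ and $\|\nabla f(x_k)\|>\epsilon$.

*Proof.* Define $t\le1$ by $Ct^{1+\zeta}=4\epsilon$, and let

$$B=\tfrac C2\operatorname{diag}(t,\,t^{2\zeta-1}),\qquad d=(t,\,t^{2-\zeta}),\qquad \lambda=\|d\|/\alpha_0,\qquad g=-(B+\lambda I)d.$$

Then $t\le\|d\|\le2t$, $\|Bd\|\le Ct^{1+\zeta}$ and $\|g\|\ge2\epsilon$. The vector $d$ is the unique minimizer of (1.1) with gradient $g$ and parameter $\alpha_0$. Since $d^TBd=Ct^3$, the predicted decrease is

$$\delta=\tfrac12d^TBd+\lambda\|d\|^2=\Theta(t^3).$$

Put $\eta=(\eta_1+\eta_2)/2$ and $w=-g^Td-\eta\delta=O(t^3)$. With $g=(g^{(1)},g^{(2)})$, define

$$p_1(s)=g^{(1)}s+w\Big(\frac st-\frac1{2\pi}\sin\frac{2\pi s}t\Big),\qquad p_2(s)=g^{(2)}s.$$

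These functions satisfy

$$p_1'=O(t^2),\qquad p_1''=O(t),\qquad p_1'''=O(1),\qquad p_2'=O(t^{1+\zeta}). \tag{2.5}$$

Fix a smooth $\varphi:\mathbb R\to[1,5]$ with compactly supported derivative and with $\varphi(s)=3+s$ on $[-1,1]$. Set

$$f(s_1,s_2)=\varphi(p_1(s_1))+\varphi(p_2(s_2)).$$

The first claim follows from (2.5).

At the point $kd$, both $p_1$ and $p_2$ are $O(kt^3)$. They thus lie in $(-1,1)$ for $\Omega(t^{-3})$ consecutive indices $k\ge0$. For these indices,

$$f(kd)=6-k\eta\delta,\qquad \nabla f(kd)=g,\qquad \nabla^2f(kd)=0.$$

By induction, $x_k=kd$, $\rho_k=\eta$ and $\alpha_k=\alpha_0$. Condition (1.2) holds because $\|Bd\|\le C\|d\|^{1+\zeta}$. ∎

## 3. An accelerated method

Assumptions 2.1 and 2.2 are in force throughout this section. Set

$$\Lambda=240\beta^2,\qquad R=\sqrt{\frac{\epsilon}{600\Lambda L}},\qquad D=LR^3=\frac{\epsilon R}{600\Lambda}.$$

The method is built from *stages*. A stage either decreases $f$ by $D$ or halves a bound on the gradient. It has a center $x$ and a level $\theta$ satisfying

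$$\|\nabla f(x)\|\le\theta,\qquad \theta\ge\epsilon,\qquad \theta\tau(\theta)\le D. \tag{3.1}$$

Within a stage we write

$$H=\nabla^2f(x),\qquad \tau=\tau(\theta),\qquad \mu=\Lambda\theta/\tau,\qquad \mathcal B=\{y:\|y-x\|\le R\}.$$

Since $L\tau^2\le\theta$,

$$\mu/\Lambda\ge\sqrt{L\theta}\ge3LR. \tag{3.2}$$

The stage *exits* as soon as it evaluates $f$ at a point with value at most $f(x)-D$, and it returns that point.

To *test* a vector $w\ne0$ means to evaluate $f$ at $x\pm Rw/\|w\|$. If this causes no exit, adding the two Taylor expansions gives

$$-2D<R^2\,\frac{w^THw}{\|w\|^2}+\frac{LR^3}3.$$

It follows that

$$w^THw\ge-3LR\|w\|^2,\qquad w^T\nabla^2f(y)w\ge-4LR\|w\|^2\quad(y\in\mathcal B). \tag{3.3}$$

The zero vector satisfies (3.3) without a test.

### 3.1. Cubic steps as a preconditioner

For a target $c\in\mathbb R^n$, consider the residual of the proximal equation,

$$h_c(y)=\nabla f(y)+\mu(y-c).$$

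A step requested at $y$ may be long, in which case (1.2) says little. We instead request a step near the center and rescale it.

**Algorithm 3.1 (correction of $y$ for the target $c$).**

1. Compute $h=h_c(y)$. If $h=0$, return $y$. Otherwise set $z=-\tau h/\|h\|$.
2. Call at $(x+z,\ \tau/(4\beta\mu))$ to obtain $d$ and $\lambda$. Test $w=z+d$.
3. Return $y+p$, where $p=\dfrac{\|h\|}{\tau\max(\lambda,\mu)}\,w$.

**Lemma 3.1.** Suppose no exit occurs. Then $\|p\|\le2\|h\|/\mu$. If also $y,\,y+p\in\mathcal B$, then

$$\|h_c(y+p)\|\le(1-2/\Lambda)\|h\|.$$

*Proof.* We may assume $h\neq0$. Let $t=\|d\|/\tau$, so that $4\mu t\le\lambda\le4\beta^2\mu t$ by (2.1).

Set $b=Hw+\lambda d$. Apply (2.3) at $x+z$ and expand about $x$. Since $\omega(\tau)=\theta=\mu\tau/\Lambda$,

$$\|b\|\le\theta+\tfrac12L\tau^2+L\tau^2t+C(\tau t)^{1+\zeta}\le\frac{3\mu\tau}{\Lambda}\max(1,t^2). \tag{3.4}$$

With $\bar\lambda=\max(\lambda,\mu)$, we claim that

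$$\|w\|\le2\tau,\qquad \|(H+\mu I)w-\bar\lambda z\|\le(1-3/\Lambda)\bar\lambda\tau. \tag{3.5}$$

Suppose first that $\lambda\le\mu$. Then $t\le1/4$, so $\|w\|\le2\tau$. The vector $(H+\mu I)w-\mu z=b+(\mu-\lambda)d$ has norm at most $(3/\Lambda+1/4)\mu\tau$, which gives (3.5).

Suppose next that $\lambda>\mu$. Then $\lambda\ge\mu\max(1,t)$. Because $\tau t\le\tau+\|w\|$, (3.4) yields

$$\|b\|\le3\lambda(\tau+\|w\|)/\Lambda.$$

Take the inner product of $(H+\lambda I)w=\lambda z+b$ with $w$, and use (3.2) and (3.3). This gives

$$(1-4/\Lambda)\|w\|\le(1+3/\Lambda)\tau,$$

and hence $\|w\|\le(1+8/\Lambda)\tau\le2\tau$. Thus $t\le3$ and $\lambda\le12\beta^2\mu=\Lambda\mu/20$. Now $(H+\mu I)w-\lambda z=b-(\lambda-\mu)w$ has norm at most

$$\Big[\frac9\Lambda+\Big(1-\frac{20}\Lambda\Big)\Big(1+\frac8\Lambda\Big)\Big]\lambda\tau\le\Big(1-\frac3\Lambda\Big)\lambda\tau.$$

This proves (3.5).

Multiplying (3.5) by $\|h\|/(\tau\bar\lambda)$ gives the bound on $\|p\|$, as well as

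$$\|h+(H+\mu I)p\|\le(1-3/\Lambda)\|h\|.$$

If $y,\,y+p\in\mathcal B$, then $h_c(y+p)$ differs from $h+(H+\mu I)p$ by at most $LR\|p\|\le\|h\|/\Lambda$. ∎

### 3.2. Halving the gradient

Define

$$V=\sqrt{D/\mu},\qquad \chi=\frac{\mu V}{\theta}=\sqrt{\frac{\Lambda D}{\theta\tau}},\qquad K=\lceil8\chi\rceil.$$

By (3.1), $\chi\ge15$. Therefore

$$K\le9\chi,\qquad KV\le9D/\theta,\qquad 16\Lambda KV\le R/4. \tag{3.6}$$

**Algorithm 3.2 (stage with center $x$ and level $\theta$).**

1. Set $y_{-1}=y_0=x$ and $v_0=0$.
2. For $k=1,\dots,K$:
   - Starting from $2y_{k-1}-y_{k-2}$, apply $\lceil2\Lambda\rceil$ successive corrections for the target $y_{k-1}+v_{k-1}$. Call the result $y_k$.
   - Evaluate $f(y_k)$ and $\nabla f(y_k)$, and test $y_k-y_{k-1}$.
   - Set $v_k=v_{k-1}-\nabla f(y_k)/\mu$.
3. Set $\bar y=K^{-1}\sum_{k=1}^Ky_k$. Test every $y_k-\bar y$ and return $\bar y$.

Each proximal residual is reduced only by a constant factor. The extrapolated starting point makes this sufficient, which is why no logarithm appears in the final bound.

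**Lemma 3.2.** A stage satisfying (3.1) makes $O(\Lambda\chi)$ calls. If it does not exit, then

$$\|\nabla f(\bar y)\|\le\frac\theta2,\qquad f(\bar y)\le f(x)+\Big(\frac9{8\chi}+\frac{\epsilon}{100\,\theta}\Big)D.$$

*Proof.* The count is immediate. Assume that no exit occurs, and write

$$g_k=\nabla f(y_k),\qquad u_k=y_k-y_{k-1},\qquad e_k=\mu(u_k-v_k).$$

For $k\ge1$, $e_k=g_k+\mu(u_k-v_{k-1})$ is the residual left by the corrections. We prove by induction that

$$\|v_k\|\le2V,\qquad \|g_k\|\le4\mu V,\qquad \|e_k\|\le2\mu V,\qquad \|u_k\|\le4V. \tag{3.7}$$

This holds for $k=0$, and $g_{-1}=g_0$. Suppose it holds for all indices below some $k\le K$.

*The corrections stay in $\mathcal B$.* The starting residual is $\nabla f(y_{k-1}+u_{k-1})+e_{k-1}$. Expanding about $y_{k-1}$ gives

$$\|\nabla f(y_{k-1}+u_{k-1})-2g_{k-1}+g_{k-2}\|\le L\|u_{k-1}\|^2\le LR^2\le\theta.$$

The starting residual therefore has norm at most

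$$2\|g_{k-1}\|+\|g_{k-2}\|+\|e_{k-1}\|+\theta\le15\mu V.$$

The starting point is within $4kV$ of $x$. While the corrected points remain in $\mathcal B$, Lemma 3.1 bounds their total displacement, including the next correction, by

$$30V\sum_{j\ge0}(1-2/\Lambda)^j=15\Lambda V.$$

By (3.6), they never leave $\mathcal B$. Hence $\|u_k\|\le16\Lambda V$. Since $(1-2/\Lambda)^{2\Lambda}\le1/20$, we also have

$$20\|e_k\|\le2\|g_{k-1}\|+\|g_{k-2}\|+\|e_{k-1}\|+\theta. \tag{3.8}$$

*The residuals are controlled by the gradients.* Let $G^2=\sum_{j=1}^k\|g_j\|^2$ and $E^2=\sum_{j=1}^k\|e_j\|^2$. Inequality (3.8) holds at all indices $1,\dots,k$, and $\|g_0\|\le\theta$. Minkowski's inequality gives $20E\le3G+E+5\theta\sqrt k$. Consequently,

$$E^2\le\tfrac{34}{361}(G^2+k\theta^2)\le\tfrac18(G^2+k\theta^2). \tag{3.9}$$

*An energy inequality closes the induction.* Each $u_j$ was tested, so (3.3) gives

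$$f(y_j)-f(y_{j-1})\le g_j^Tu_j+2LR\|u_j\|^2.$$

From $u_j=v_j+e_j/\mu$ and $v_{j-1}=v_j+g_j/\mu$ we obtain

$$g_j^Tu_j=\frac\mu2\big(\|v_{j-1}\|^2-\|v_j\|^2\big)-\frac{\|g_j\|^2}{2\mu}+\frac{g_j^Te_j}\mu.$$

Sum over $j\le k$. Using $GE\le G^2/4+E^2$, (3.9) and $k\theta^2/\mu\le9D/\chi$, we find

$$f(y_k)-f(x)+\frac\mu2\|v_k\|^2+\frac{G^2}{8\mu}\le\frac{9D}{8\chi}+2LR\sum_{j=1}^k\|u_j\|^2. \tag{3.10}$$

By (3.6), the last term is at most $2LR(R/4)^2=D/8$. The right side is thus at most $D$.

There was no exit, so $f(y_k)-f(x)>-D$. Hence $\|v_k\|\le2V$ and $G\le4\mu V$. As $k\theta^2\le\mu^2V^2$, (3.9) gives $E\le2\mu V$, and then $\|u_k\|\le4V$. This proves (3.7).

*The average has a small gradient.* Put $s=4KV$. By (3.6), $s\le R\epsilon/(100\theta)$. All $y_k$ are within $s$ of $x$, so

$$\frac1K\sum_{k=1}^K\|y_k-\bar y\|^2\le s^2.$$

Expand the gradients $g_k$ about $\bar y$ and average. The linear terms cancel and $\sum_{k=1}^K g_k=-\mu v_K$, so

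$$\|\nabla f(\bar y)\|\le\frac{\mu\|v_K\|}K+\frac{Ls^2}2\le\frac\theta4+\frac\theta4.$$

Finally, the tests in Step 3 give

$$f(y_k)\ge f(\bar y)+\nabla f(\bar y)^T(y_k-\bar y)-2LR\|y_k-\bar y\|^2.$$

Average this inequality and apply (3.10) with $\sum_j\|u_j\|^2\le s^2$. The result is

$$f(\bar y)\le f(x)+\frac{9D}{8\chi}+4LRs^2.$$

The last term is at most $D\epsilon/(100\theta)$. ∎

### 3.3. Complexity

Define $\theta_0$ by $\theta_0\tau(\theta_0)=D$.

**Algorithm 3.3 (accelerated method).** Starting from $x_0$, repeat the following cycle.

1. Take the step of Lemma 2.2 with $\theta=\theta_0$. In case 1 of that lemma, start a new cycle at the new point.
2. Otherwise let $x$ be the new point and set $\theta=\theta_0$.
3. While $\theta>\epsilon$, run the stage with center $x$ and level $\theta$. If it exits, start a new cycle at the returned point. If not, set $x\leftarrow\bar y$ and $\theta\leftarrow\theta/2$.
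4. Stop and return $x$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 3.3, given $L,C,\beta,\zeta,\epsilon$, returns a point with $\|\nabla f(x)\|\le\epsilon$ after

$$O\big((1+N_0)\sqrt{1+\kappa}\,\big)$$

calls. The implied constant depends only on $\beta$.

*Proof.* Lemmas 2.2 and 3.2 maintain $\|\nabla f(x)\|\le\theta$. Thus (3.1) holds at every stage, and a point returned in Step 4 is $\epsilon$-stationary.

Within a cycle, $\chi$ is initially at least $15$ and grows by a factor of at least $\sqrt2$ per stage. The stages that do not exit therefore raise $f$ by a total of at most

$$\Big(\frac{9}{8\cdot15\,(1-2^{-1/2})}+\frac2{100}\Big)D<\frac D3.$$

Step 1 raises $f$ by at most $D/6$. A cycle ending in an exit thus lowers $f$ by at least $D/2$. A cycle ending in Step 1 lowers it by at least $D/(18\beta^4)$. Hence the number of cycles is at most

$$1+18\beta^4\Delta/D=O(1+N_0).$$

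By the same geometric growth, the values of $\chi$ in one cycle sum to at most $4\sqrt{\Lambda D/(\epsilon\tau(\epsilon))}$. One of the two terms of $\omega(\tau(\epsilon))$ is at least $\epsilon/2$, so

$$\frac1{\tau(\epsilon)}\le2(C/\epsilon)^{1/(1+\zeta)}+2\sqrt{L/\epsilon}=2(1+\kappa)\sqrt{L/\epsilon}.$$

Since $\Lambda D/\epsilon\le\sqrt{\epsilon/L}$, each cycle makes $O(\sqrt{1+\kappa})$ calls. ∎

For fixed problem constants, the exponent of $1/\epsilon$ is

$$\frac32-\frac14+\frac1{2(1+\zeta)}=\frac{7+5\zeta}{4+4\zeta}.$$

## 4. A matching lower bound

### 4.1. Admissible answers that reveal little

**Lemma 4.1.** Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Suppose

$$\|g\|\ge\epsilon,\qquad \|H\|\le M:=\tfrac13C^{1/(1+\zeta)}\epsilon^{\zeta/(1+\zeta)}=\tfrac13\kappa\sqrt{L\epsilon}.$$

There is a symmetric $B$, determined by $g$ and $Hg$ alone, whose exactly solved answers are admissible for every $\alpha>0$.

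*Proof.* Let $P=gg^T/\|g\|^2$ and $P_\perp=I-P$. Take

$$B=PH+HP-PHP=H-P_\perp HP_\perp.$$

This matrix depends only on $g$ and $Hg$, and $\|B\|\le2M$.

Let $(B+\lambda I)d=-g$ be an exactly solved answer and let $t=\|d\|>0$. Applying $P_\perp$ gives $\lambda P_\perp d=-P_\perp HPd$. Therefore

$$\|P_\perp d\|\le\frac{Mt}{\max(M,\lambda)}.$$

We also have $\epsilon\le\|g\|\le3t\max(M,\lambda)$. Combining these bounds,

$$\|(H-B)d\|\le M\|P_\perp d\|\le Mt\min\Big(1,\frac{3Mt}\epsilon\Big)\le Mt\Big(\frac{3Mt}\epsilon\Big)^{\zeta}\le Ct^{1+\zeta}.\qquad∎$$

### 4.2. The hard function

In this section $K,T\ge1$ are integers. Let $\mathcal L$ be the Laplacian of the path on $3K$ vertices, and put $Q=I+9K^2\mathcal L$. Let $a,b\in\mathbb R^{3K}$ be the indicator vectors of the first $K$ and last $K$ coordinates, scaled to unit norm.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/20,\infty)$. Let $\Phi=\pi/2+\arctan$. For $z=(z_1,\dots,z_T)\in(\mathbb R^{3K})^T$, define

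$$F(z)=\sum_{i=1}^T\Big(\tfrac12z_i^TQz_i-\psi_{i-1}\,\Phi(a^Tz_i)\Big),\qquad \psi_0=1,\quad \psi_i=\psi(b^Tz_i).$$

Divide each block into $K+2$ consecutive *groups*: its first $K$ coordinates together, each middle coordinate separately, and its last $K$ coordinates together. Let $\mathcal V_j$ be the coordinate subspace of the first $j$ groups, with $\mathcal V_0=\{0\}$. For $j\ge T(K+2)$ it is the whole space.

**Lemma 4.2.** There is an absolute constant $\ell$ such that:

1. $F(0)-\inf F\le\pi T$, $\|\nabla^2F\|\le(37+\ell)K^2$, and $\nabla^2F$ is $\ell$-Lipschitz.
2. If $z\in\mathcal V_j$, then $\nabla F(z)\in\mathcal V_{j+1}$ and $\nabla^2F(z)\nabla F(z)\in\mathcal V_{j+2}$.
3. If $z\in\mathcal V_j$ with $j<T(K+2)$, then $\|\nabla F(z)\|>1/20$.

*Proof.* (1) We have $F(0)\le0$, $F\ge-\pi T$ and $\|Q\|\le37K^2$. The nonquadratic terms depend on mutually orthogonal subspaces of dimension at most two. Their second and third derivatives are bounded by an absolute constant $\ell$, and so are those of their sum.

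(2) The matrix $Q$ couples only equal or adjacent groups. The first nonquadratic term has its gradient in $\mathcal V_1$. Every other such term involves two adjacent groups. Its gradient vanishes when the earlier group is zero, because $\psi(0)=\psi'(0)=0$.

Thus $\nabla F$ maps each $\mathcal V_j$ into $\mathcal V_{j+1}$. Differentiating along $\mathcal V_{j+1}$ shows that $\nabla^2F(z)\mathcal V_{j+1}\subseteq\mathcal V_{j+2}$ for $z\in\mathcal V_{j+1}$.

(3) The constant vector is an eigenvector of $Q$ with eigenvalue $1$. All other eigenvalues are at least $1+36K^2\sin^2(\pi/(6K))\ge5$. Both $a$ and $b$ have component $1/\sqrt3$ along the unit constant vector. Hence

$$\|Q^{-1}\|=1,\qquad b^TQ^{-1}a\ge\tfrac13-\tfrac15\cdot\tfrac23=\tfrac15,\qquad b^TQ^{-1}b\ge\tfrac13.$$

Suppose $\|\nabla F(z)\|\le1/20$ and $\psi_{i-1}=1$. The $i$th block of the gradient gives

$$z_i=Q^{-1}\big(pa+p'b+\nabla_iF(z)\big),$$

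where $p=\Phi'(a^Tz_i)>0$ and $p'=\psi'(b^Tz_i)\Phi(a^Tz_{i+1})\ge0$. For $i=T$ we take $p'=0$.

If $p+p'<1/2$, then $\|z_i\|\le1$ and so $p\ge1/2$, a contradiction. Therefore

$$b^Tz_i\ge\tfrac15(p+p')-\tfrac1{20}\ge\tfrac1{20},$$

and $\psi_i=1$. By induction $b^Tz_T>0$, so the last group of $z$ is nonzero. ∎

### 4.3. The lower bound

**Theorem 4.1.** There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\zeta\le1$ and $L,C,\Delta,\epsilon>0$ satisfy $N_0\ge c_1$. For every deterministic algorithm, there are a dimension $n$, a function $f$ satisfying Assumption 2.1 with $x_0=0$, and admissible, exactly solved answers, for which the algorithm needs at least

$$c_0N_0\sqrt{1+\kappa}$$

calls to produce a point with $\|\nabla f(x)\|\le\epsilon$.

*Proof.* Put $c_2=(37+\ell)\sqrt{20/\ell}$.

Suppose first that $\kappa<3c_2$. Theorem 1 of [4], applied to Lipschitz Hessians, states that a deterministic algorithm with access to exact derivatives needs $\Omega(\Delta\sqrt L\,\epsilon^{-3/2})$ queries on some function satisfying Assumption 2.1. Answering with $B=\nabla^2f(x)$ proves the claim in this case.

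Now suppose $\kappa\ge3c_2$, and set

$$s=\sqrt{20\ell\epsilon/L},\qquad K=\Big\lfloor\sqrt{\kappa/(3c_2)}\Big\rfloor,\qquad T=\Big\lfloor\frac{\Delta}{20\pi\epsilon s}\Big\rfloor,\qquad N=\lceil TK/2\rceil.$$

For $c_1$ large enough, $T\ge1$ and $N=\Omega(N_0\sqrt{1+\kappa})$. Take $n=3KT+N+1$ and

$$f(x)=20\epsilon s\,F(U^Tx/s),$$

where $U\in\mathbb R^{n\times3KT}$ has orthonormal columns. By Lemma 4.2(1), every such $f$ satisfies Assumption 2.1 and

$$\|\nabla^2f\|\le c_2K^2\sqrt{L\epsilon}\le\tfrac13\kappa\sqrt{L\epsilon}.$$

We choose $U$ as the algorithm runs, by the standard resisting-oracle argument. When it makes its $k$th call, at $x^{(k)}$ with $k\le N$, the columns of the first $2k-2$ groups have been fixed. We require all remaining columns to be orthogonal to $x^{(1)},\dots,x^{(k)}$, and we fix those of the next two groups. The dimension $n$ leaves room for these choices.

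For every completion of $U$ obeying this requirement, $U^Tx^{(k)}\in\mathcal V_{2k-2}$. By Lemma 4.2(2), the quantities

$$f(x^{(k)}),\qquad \nabla f(x^{(k)}),\qquad \nabla^2f(x^{(k)})\nabla f(x^{(k)})$$

depend only on the columns now fixed. By Lemma 4.2(3), $\|\nabla f(x^{(k)})\|>\epsilon$.

We answer with the matrix of Lemma 4.1 and a global minimizer of its cubic model. This answer is admissible for every allowed completion of $U$.

After at most $N$ calls, take the algorithm's next query or its output. Complete $U$ with columns orthogonal to that point as well. Its image under $U^T$ lies in $\mathcal V_{2N}$, and $2N<T(K+2)$. By Lemma 4.2(3), its gradient norm also exceeds $\epsilon$. ∎

## 5. Extension to nonlinear least squares

The matrix in Theorem 2.2 can be realized as a Gauss–Newton matrix. The slow behavior therefore occurs in the setting of [9, §5.2].

**Corollary 5.1.** For $1/2\le\zeta\le1$, the example of Theorem 2.2 can be written as $f=\frac12\sum_{j=1}^4f_j^2$, with a residual Jacobian satisfying $J^TJ=B$ everywhere. The residuals and their first three derivatives are bounded independently of $\epsilon$.

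*Proof.* Write $B=\operatorname{diag}(b_1,b_2)$ and $\phi_i=\varphi\circ p_i\in[1,5]$. By (2.5), $(\phi_i')^2/b_i=O(t^3)$, and the first two derivatives of this quotient are bounded. For small $t$, define $\vartheta_i$ by $\vartheta_i(0)=0$ and

$$\vartheta_i'=\frac{\sqrt{b_i}}{2\phi_i}\sqrt{2\phi_i-(\phi_i')^2/b_i}.$$

Assign to the $i$th variable the two residuals $\sqrt{2\phi_i}\cos\vartheta_i$ and $\sqrt{2\phi_i}\sin\vartheta_i$. Half the sum of their squares is $\phi_i$. The sum of their squared derivatives is

$$\frac{(\phi_i')^2}{2\phi_i}+2\phi_i(\vartheta_i')^2=b_i.$$

Thus $J^TJ=B$. For $\zeta\ge1/2$ both $b_i$ are bounded, and so are the first three derivatives of $\vartheta_i$ and of the residuals. ∎

## Discussion

The exponent $3/(1+\zeta)$ is the true worst case of $\mathrm{ARC}_q$ with inexact Hessians, at least when the true Hessians are bounded. For every $\zeta<1$, steps of the same quality support a strictly better rate. Theorems 3.1 and 4.1 identify the best deterministic one. In terms of $\epsilon$, it has the classical order $\epsilon^{-3/2}$ only when $\zeta=1$.

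The lower bound depends on accuracy being required only along the step. If instead $\|\nabla^2f(x)-B\|\le C\|d\|^\zeta$ held for every call, a very small $\alpha$ would reveal the Hessian to any precision. It also needs a dimension that grows as $\epsilon$ decreases, since finite differences recover the Hessian from $n+1$ gradients.

Algorithm 3.3 is a complexity construction. Its constants are large, it uses $L$, $C$, $\beta$ and $\zeta$, and it requires (1.2) at its auxiliary points. We have not tested it numerically. We leave open whether the same bound can be attained without knowing these constants, and whether randomization can improve it.

## References

1. D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. Preprint, 2025.
2. S. Bellavia, G. Gurioli and B. Morini. Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization. arXiv:1808.06239.
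3. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
4. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.
6. C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. *Math. Program.* 127 and 130, 2011.
7. C. Cartis, N. I. M. Gould and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.
8. C. Cartis, N. I. M. Gould and Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. *SIAM J. Optim.* 29, 2019.
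9. J.-P. Dussault and D. Orban. Scalable adaptive cubic regularization methods. arXiv:2103.16659, 2021. A later version, with T. Migot, appeared in *Math. Program.*, 2024. Our numbering and comments refer to the preprint.
10. H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.* 24, 2023.
11. N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2024.
12. R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
13. P. Xu, F. Roosta and M. W. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. arXiv:1708.07164.
14. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026. Cited from memory for the block-chain idea; no proof here depends on it.
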